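\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb, enumerate}
\usepackage{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{claim}[thm]{Claim}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eqdef}{\stackrel{\rm def}{=}}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cost}{cost}

\title{On the Exact Thresholds in the Converse of\\ Talagrand's Influence Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In~\cite{KLS15}, Klein, Levi, Safra, Shikhelman and Spinka showed that if $0<a_1,\ldots,a_n\le1$ and $T=\sum_j a_j/(1-\log_2a_j)$ is large enough, then some roughly balanced Boolean function satisfies $\Inf_j[f]<a_j$ for all $j$. We determine, for every value of $T$, exactly how much balance can be guaranteed, in the worst case over $n$ and the sequence. Below $T=2\ln2$, it may happen that only the constant functions qualify. At $T=2\ln2$, there is always a function with expectation in $[1/4,3/4]$. The guaranteed distance from $1/2$ then halves at each point $1+2\ln2-2^{1-r}/r$, $r\ge2$, and changes nowhere else. From $T=1+2\ln2$ on, the function can be taken monotone and self-dual, and hence exactly balanced.
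\end{abstract}

\section{Introduction}

Kahn, Kalai and Linial~\cite{KKL88} proved that a balanced Boolean function of $n$ variables has a variable of influence $\Omega(\log n/n)$, which matches the tribes example of Ben-Or and Linial~\cite{BL90}. Talagrand~\cite{Tal94} strengthened this to a constraint on the whole sequence of influences:
\[ \sum_{j=1}^n\frac{\Inf_j[f]}{1-\log\Inf_j[f]}=\Omega(\Var[f]). \]

Klein, Levi, Safra, Shikhelman and Spinka~\cite{KLS15} proved a converse. Given $0<a_1,\ldots,a_n\le1$, and with logarithms to base $2$, put
\begin{equation}\label{eq:alpha}
\alpha\eqdef\sum_{j=1}^n\frac{a_j}{1-\log a_j}-2\ln2 .
\end{equation}
For each $0<\mu\le1-e^{-\alpha/8}$, they constructed a function with $\mu\le\E[f]\le\frac34\mu+\frac14$ and $\Inf_j[f]<a_j$ for all $j$. This result is quoted as the statement that Talagrand's inequality is sharp for every sequence (see, e.g., Eldan and Gross~\cite{EG19}), and we know of no later improvement. It needs $\alpha\ge8\ln(4/3)\approx2.3$ to reach expectation $1/4$, and it promises an exactly balanced function for no value of $\alpha$.

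We ask how far this converse can be improved. The following table gives the best bound on $|\E[f]-1/2|$ that can be deduced from a lower bound on $\alpha$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccccc}
\text{lower bound on }\alpha & <0 & [0,\frac34) & [\frac34,\frac{11}{12}) & [\frac{11}{12},\frac{31}{32}) & \cdots & \ge1\\ \hline
\text{bound on }|\E[f]-\frac12| & \frac12 & \frac14 & \frac18 & \frac1{16} & \cdots & 0
\end{array}
\]
Thus $2\ln2$, which enters~\cite{KLS15} as an error term, is the true threshold, and the guarantee jumps there from nothing to expectation $1/4$. For $\alpha\ge1$ our function is monotone and self-dual, that is, it is the indicator of a maximal intersecting family (see~\cite{FKKK16} for influences in this class). So, up to a constant factor, Talagrand's inequality is the only obstruction to small influences for these families as well. We also deduce that the range $\mu\le1-e^{-\alpha/8}$ can be replaced by $\mu\le1-2^{5-\alpha}$, but not by $\mu\le1-2^{-\alpha}$.

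The thresholds refer to the normalization~\eqref{eq:alpha} and to the worst sequence. We do not address the best constant in Talagrand's inequality itself.

\section{Main Result}

Let $f\colon\{0,1\}^n\to\{0,1\}$ and let $x$ be uniform in $\{0,1\}^n$. The \emph{influence} $\Inf_j[f]$ is the probability that $f(x)$ changes when $x_j$ is flipped, and the \emph{bias} of $f$ is $|\E[f]-1/2|$. We write $\bar x$ for $x$ with all coordinates flipped, and call $f$ \emph{self-dual} if $f(\bar x)=1-f(x)$ for all $x$. Given $0<a_1,\ldots,a_n\le1$, we call $f$ \emph{admissible} if $\Inf_j[f]<a_j$ for all $j$, and we define $\alpha$ by~\eqref{eq:alpha}. Finally, let
\[ \alpha_r\eqdef1-\frac{2^{1-r}}{r}\quad(r=1,2,\ldots),\qquad\alpha_\infty\eqdef1 . \]

\begin{thm}\label{thm:main}
Let $r\ge1$ be an integer.
\begin{enumerate}[(i)]
\item Every sequence $0<a_1,\ldots,a_n\le1$ with $\alpha\ge\alpha_r$ has an admissible monotone function of bias at most $2^{-r-1}$. If $\alpha\ge1$, it has an admissible monotone self-dual function.
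\item For every $\beta<\alpha_r$, there are $n$ and a sequence $0<a_1,\ldots,a_n\le1$ with $\alpha>\beta$ for which every admissible function, monotone or not, has bias at least $2^{-r}$.
\end{enumerate}
\end{thm}

The sequence in (ii) can be shrunk slightly, so the theorem is unchanged if admissibility is defined by $\Inf_j[f]\le a_j$.

\begin{proof}
Let $\varphi(t)\eqdef t/(1-\log t)$, with $\varphi(0)=0$, and let $T(b)\eqdef\sum_j\varphi(b_j)$. All sequences are sorted in non-increasing order and padded with zeros. The function $\varphi$ is increasing and convex on $[0,1]$, so $\varphi(\lambda t)\le\lambda\varphi(t)$ for $0\le\lambda\le1$. Moreover,
\[ \varphi(2^{1-k})=\frac{2^{1-k}}k,\qquad\sum_{k\ge1}\varphi(2^{1-k})=2\ln2=1.38629\ldots \]

We begin with part (ii), which rests on the classical divisibility properties of influences (cf.~\cite{DS79}). For $n>r$, take the numbers $2^{1-k}$, $1\le k\le n$, and replace $2^{1-r}$ by $1$. Then $\alpha\to\alpha_r$ as $n\to\infty$. After sorting, $a_j\le2^{2-j}$ for all $j$, and $a_j=2^{1-j}$ for $j>r$.

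Constant functions have bias $1/2$, so suppose that an admissible $f$ depends on exactly $d\ge1$ variables. One of them has index $j\ge d$. Regard $f$ as a function on $\{0,1\}^d$, and let $M\ge1$ be the number of edges in direction $j$ along which it changes. Then
\[ M2^{1-d}=\Inf_j[f]<a_d, \]
which forces $d\le r$ and $M=1$. It also forces $d\ge2$, since $a_1=1$. Now $|f^{-1}(1)|$ has the parity of $M$, so it differs from $2^{d-1}$. Hence the bias is at least $2^{-d}\ge2^{-r}$.

\medbreak

We turn to part (i). As in~\cite{KLS15}, we group the variables greedily into tribes. To reach the exact thresholds, we add a second shape of tribe, let tribes vote in both directions, and keep the largest entries in reserve. We use the following values, rounded up in the last digit.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|ccccccc}
t & 5/6 & 3/4 & 7/16 & 3/8 & 9/26 & 3/14 & 49/256\\
\varphi(t) & .6598 & .5301 & .1996 & .1553 & .1368 & .0665 & .0566\\ \hline
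t & 3/16 & 9/58 & 1/10 & 9/122 & 3/62 & 1/42 & \\
\varphi(t) & .0550 & .0421 & .0232 & .0155 & .0091 & .0038 &
\end{array}
\]
We also need $W(c)\eqdef\sum_{j\ge1}\varphi(\min\{c,2^{-j}\})$, which is convex between consecutive powers of $2$. It satisfies
\begin{equation}\label{eq:W}
W(c)\le2\ln2-1,\qquad W(c)\le\varphi(c)+0.1363,\qquad \varphi(c)+W(c)\le\tfrac43c\ \text{ for }c\le\tfrac12 .
\end{equation}
The first two bounds hold term by term. It suffices to check the third at $c=2^{1-k}$, $k\ge2$, where the left side is $c+\sum_{j>k}2^{1-j}/j\le c+c/3$.

\paragraph{The greedy step.}
A \emph{tribe} is one of the functions
\[ A_k=x_1\wedge\cdots\wedge x_k\quad(k\ge1),\qquad B_k=x_1\wedge\cdots\wedge x_{k-1}\wedge(x_k\vee x_{k+1})\quad(k\ge2), \]
placed on some of the variables. We have $\E[A_k]=2^{-k}$ and $\E[B_k]=\frac32\cdot2^{-k}$. Every influence of a tribe $u$ is at most $2\E[u]$.

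Suppose that each shape $u$ has a threshold $\theta(u)>0$, with $\theta(B_k)\le1$, and write $t_k\eqdef\theta(A_k)$. A \emph{step} on a sequence $b$ finds the least $k$ with $b_k>t_k$, and is impossible if there is none. If $k\ge2$ and $b_{k+1}>\theta(B_k)$, it forms $B_k$ on the first $N=k+1$ variables. Otherwise it forms $A_k$ on the first $N=k$ variables. It then deletes these $N$ entries, all of which exceed the threshold of the tribe formed. The \emph{cost} of this tribe is $\sum_{j=k}^{k+N-1}\varphi(b_j)$. For $k\ge2$, we have
\begin{equation}\label{eq:cost}
b_k\le t_{k-1},\qquad\cost(A_k)\le\varphi(b_k)+(k-1)\varphi(\theta(B_k)),\qquad\cost(B_k)\le(k+1)\varphi(b_k).
\end{equation}
The next claim is a flexible form of the count in~\cite[Claim~2]{KLS15}.

\begin{claim}\label{clm:count}
Perform steps on $b$ until none is possible, with thresholds that never increase from one step to the next. If $t_1,t_2,\ldots$ are the initial thresholds, then
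\[ T(b)\le\sum_j\varphi(\min\{b_j,t_j\})+\text{\rm(total cost)} . \]
\end{claim}

\begin{proof}
Let $X(b,t)=T(b)-\sum_j\varphi(\min\{b_j,t_j\})$. A step replaces $b_j$ by $b'_j=b_{j+N}\le b_j$, and $b_j\le t_j$ for $j<k$. Therefore
\[ X(b,t)-X(b',t)\le\sum_{j\le N}\varphi(b_j)+\sum_{j<k}\bigl(\varphi(b_{j+N})-\varphi(b_j)\bigr), \]
and the right side is the cost of the tribe formed. Lowering the thresholds cannot decrease $X$, and $X=0$ when no step is possible.
\end{proof}

\paragraph{Lists of tribes.}
Say that a tribe $u$ \emph{votes $1$} if $u(x)=1$, \emph{votes $0$} if $u(\bar x)=1$, and abstains otherwise. The two votes exclude each other, as each agrees with the first variable of $u$. A \emph{list} of disjoint tribes $u_1,\ldots,u_m$ computes the function $g$ which equals the first vote cast, or $1$ if all the tribes abstain. Let $R_i\eqdef\prod_{l\le i}(1-2\E[u_l])$ be the probability that the first $i$ tribes abstain.

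If the tribes before $u_i$ abstain and the variables of the later tribes are fixed, then $g$ equals either $u_i(x)$ or $1-u_i(\bar x)$. Hence $g$ is monotone, and each variable of $u_i$ has influence at most $2R_{i-1}\E[u_i]$. By symmetry, $\E[g]=(1+R_m)/2$. If $u_m$ has shape $A_1$, then $R_m=0$ and $g$ is self-dual.

A \emph{run} with initial level $s_0\in\{1/2,1\}$ and floor $0<\rho\le s_0$ builds a list as follows. At level $s$, it performs a step with thresholds $\theta(u)=2s\E[u]$, appends the resulting tribe $u$ to the list, and lowers the level by $\Delta\eqdef\theta(u)$. It \emph{succeeds} when the level drops below $\rho$, and \emph{fails} if it gets stuck before that. The level after $i$ steps is $s_0R_i$, so every variable used satisfies
\begin{equation}\label{eq:run}
s_0\Inf_j[g]<a_j .
\end{equation}
After a success, we may \emph{close} the list by appending $A_1$ on an unused variable whose entry is at least $\rho$. This preserves~\eqref{eq:run}, brings the level to $0$, and makes $g$ self-dual.

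In a failed run, the drops $\Delta$ add up to at most $s_0-\rho$, and every tribe has $k\ge2$. Put $z=\log(1/s)$. Since $\theta(B_k)=\frac34t_{k-1}$ and $\varphi(t_{k-1})=2t_k/(k-1+z)$, the bounds~\eqref{eq:cost} give
\begin{equation}\label{eq:rate}
\cost(A_k)\le\frac{3k+1}{2(k-1+z)}\,\Delta,\qquad\cost(B_k)\le\frac{4(k+1)}{3(k-1+z)}\,\Delta .
\end{equation}
Both right sides are at most $2k\Delta/(k-1+z)$.

The next two claims prove part (i) for $r\ge2$, together with the self-dual statement.

\begin{claim}\label{clm:large}
Suppose that $a_1>3/4$ and $\alpha\ge\alpha_r$, where $2\le r\le\infty$. Then some admissible monotone function has bias at most $2^{-r-1}$, and is self-dual if $r=\infty$.
\end{claim}

\begin{proof}
Make a run on $b=(a_2,a_3,\ldots)$ with $s_0=1$ and floor $a_1$. If it succeeds, close the list with $x_1$. So assume that it fails.

Let $\varepsilon=1-a_1$, and let $\ell\ge3$ be the least integer with $2^{-\ell}\le\varepsilon$. If $\varepsilon=0$, take $\ell=\infty$, and read $2^{-\infty}$ and $1/\infty$ as $0$. Every tribe $u$ of the run has $1-2\E[u]\ge a_1$, and hence $k\ge\ell+1$. By~\eqref{eq:rate}, the total cost is at most $(2+2/\ell)\varepsilon$.

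If $b_k>2^{-k}$ for some $r\le k<\ell$, take $x_1\wedge(x_2\vee\cdots\vee x_{k+1})$. Its bias is $2^{-k-1}$. The influence of $x_1$ is $1-2^{-k}<a_1$, and its other variables have influence $2^{-k}$, so it is admissible.

Otherwise, $b_k\le2^{-k}$ for all $r\le k<\ell$, and
\begin{align*}
\sum_j\varphi(\min\{b_j,2^{1-j}\})
&<\varphi(a_1)+2\ln2-1-\sum_{r\le k<\ell}\bigl(\varphi(2^{1-k})-\varphi(2^{-k})\bigr)\\
&\le\varphi(a_1)+2\ln2-1-\varphi(2^{1-r})+\varphi(2^{1-\ell}).
\end{align*}
The first inequality is strict because $b$ has finitely many nonzero entries, and the second holds also when $\ell\le r$. Since $\varphi(2^{1-\ell})\le2\varepsilon/\ell$, Claim~\ref{clm:count} yields
\[ \alpha<\alpha_r-2(1-\varphi(a_1))+(2+4/\ell)\varepsilon . \]
By convexity, $1-\varphi(a_1)\ge4(1-\varphi(3/4))\varepsilon\ge1.87\varepsilon$, while $2+4/\ell\le10/3$. Thus $\alpha<\alpha_r$, a contradiction.
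\end{proof}

\begin{claim}\label{clm:small}
If $a_1\le3/4$ and $\alpha\ge\alpha_2=3/4$, then some admissible monotone function is self-dual.
\end{claim}

\begin{proof}
The majority of five variables has influences $3/8$, so we may assume that $a_5\le3/8$. Put $c=a_1$, make the same run as above, and again assume that it fails. A tribe with $k=2$ would leave the level at $s-\Delta\le\Delta<c$, so every tribe has $k\ge3$. Call $\cost(u)-2\Delta$ the \emph{surplus} of $u$, and let $\sigma$ be the total surplus. By Claim~\ref{clm:count},
\[ T(a)\le2-h(c)+\sigma,\qquad h(c)\eqdef2c-2\varphi(c)-W(c). \]
The function $h$ exceeds $0.05$ at $1/8$, $1/4$, $1/2$ and $3/4$, and is concave between consecutive ones of these points. So $h>0.05$ on $[1/8,3/4]$. Also, $h\ge0$ on $[0,1/8]$ by~\eqref{eq:W}.

By~\eqref{eq:rate}, tribes with $k\ge5$ have no positive surplus. Neither does $A_4$, whose cost is at most $s(\varphi(1/4)+3\varphi(3/16))<s/4=2\Delta$. If $s\le5/8$, then $z>2/3$, and \eqref{eq:rate} rules out positive surplus for $A_3$, $B_3$ and $B_4$ too. Each of these three shapes has $\Delta\ge3s/16$, and $(13/16)^3<5/8$. Hence at most three tribes have positive surplus.

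Each surplus is at most $0.061$. Indeed, for $A_3$ it is at most $s(\frac14+2\varphi(\frac38)-\frac12)$, and for $B_4$ it is at most $s(\frac5{12}-\frac38)$. Since $a_5\le3/8$, a tribe $B_3$ cannot be the first one, so all remaining entries are at most $3/8$ when it is formed. With $y=\min\{3/8,s/2\}$, its surplus is at most $4\varphi(y)-\frac32y\le4\varphi(\frac38)-\frac9{16}<0.061$.

If $\sigma\le0$, then $T(a)\le2$. If $\sigma>0$, then some tribe has $5\varphi(c)\ge\cost(u)>2\cdot\frac3{16}\cdot\frac58$. This implies $c>1/8$, and so $T(a)\le2-0.05+3(0.061)=2.133$. Both bounds contradict $T(a)\ge2\ln2+3/4>2.136$.
\end{proof}

It remains to treat $r=1$. We distinguish two cases according to the size of $a_1$.

\begin{claim}\label{clm:half}
If $a_1>1/2$ and $\alpha\ge0$, then some admissible monotone function has bias at most $1/4$.
\end{claim}

\begin{proof}
If $a_2>1/2$, take $x_1\wedge x_2$. Otherwise $0<a_2\le1/2$, and we make two separate runs with $s_0=1/2$. The first is on $(a_2,a_3,\ldots)$, with floor $a_1-1/2$. The second is on $(a_3,a_4,\ldots)$, with floor $a_2$, and is closed with $x_2$ if it succeeds.

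A success in either run gives a list $g$ with final level $s<a_1-1/2$, and $\E[g]=1/2+s$. Let $f=x_1\wedge g$. Then $\E[f]\in[1/4,1/2]$ and $\Inf_1[f]=\E[g]<a_1$. The influences of $g$ are halved in $f$, so $f$ is admissible by~\eqref{eq:run}.

Suppose that both runs fail. Here $z\ge1$, so each tribe costs at most $2\Delta$. By Claim~\ref{clm:count} and~\eqref{eq:W},
\begin{align}
T(a)&<\varphi(a_1)+2(1-a_1)+W(a_2),\label{eq:first}\\
T(a)&<\varphi(a_1)+\varphi(a_2)+W(a_2)+1-2a_2\le\varphi(a_1)+1-\tfrac23a_2 .\label{eq:second}
\end{align}
The convex function $\varphi(t)+2(1-t)$ is at most $1$ on $[5/6,1]$, and at most $1.0301$ on $[3/4,1]$. We use~\eqref{eq:W} again in the following cases.
\begin{itemize}
\item If $a_1\ge5/6$, then \eqref{eq:first} gives $T(a)<2\ln2$.
\item If $a_1\le5/6$ and $a_2\ge7/16$, then \eqref{eq:second} gives $T(a)<0.6598+17/24<1.37$.
\item If $a_1\ge3/4$ and $a_2\le7/16$, then \eqref{eq:first} gives $T(a)<1.0301+0.1996+0.1363<1.37$.
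\item If $a_1\le3/4$, add one third of~\eqref{eq:first} to two thirds of~\eqref{eq:second}. This gives $T(a)<\varphi(a_1)+\frac43-\frac23a_1$, which is less than $1.37$ at both ends of $[1/2,3/4]$, and hence throughout.
\end{itemize}
Each case contradicts $\alpha\ge0$.
\end{proof}

\paragraph{Disjunctions of tribes.}
For $a_1\le1/2$, we combine tribes by disjunction, as in~\cite{BL90,KLS15}. The \emph{value} of a tribe is $v(u)\eqdef-\ln(1-\E[u])$. If $f$ is the disjunction of disjoint tribes of total value $V$, and $j$ is a variable of the tribe $u$, then
\begin{equation}\label{eq:or}
\Pr[f=0]=e^{-V},\qquad\Inf_j[f]=\frac{e^{-V}\Inf_j[u]}{1-\E[u]} .
\end{equation}
From now on, let $\gamma\eqdef49/256$ and
\[ \theta(u)\eqdef\frac{3\E[u]}{2(1-\E[u])},\qquad\text{so that}\qquad t_k=\frac3{2(2^k-1)},\quad\theta(B_k)=\frac9{2(2^{k+1}-3)} . \]

\begin{claim}\label{clm:pack}
Let $0<\lambda\le1$, and let $b$ be a sequence with entries at most $\lambda\gamma$. There are disjoint tribes of expectation at most $3/32$, each tribe $u$ using only entries greater than $\lambda\theta(u)$, whose total value $V$ satisfies
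\[ T(b)\le\lambda(0.21+2.9V). \]
\end{claim}

\begin{proof}
Since $T(b)\le\lambda T(b/\lambda)$, we may take $\lambda=1$. Perform steps with the fixed thresholds $\theta$ until none is possible. As $\gamma<t_3=3/14$, every tribe has $k\ge4$. Since $t_{k+1}<t_k/2$,
\[ \sum_j\varphi(\min\{b_j,t_j\})\le3\varphi(\gamma)+\varphi(\tfrac1{10})+\varphi(\tfrac3{62})+2\varphi(\tfrac1{42})<0.21 . \]
By Claim~\ref{clm:count}, it suffices to show that $\cost(u)\le2.9v(u)$. For $k=4,5$, this follows from~\eqref{eq:cost}:
\[
\begin{array}{c|l|c}
u & \text{upper bound on }\cost(u) & \text{lower bound on }v(u)\\ \hline
B_4 & 5\varphi(\gamma)\le0.2830 & 0.098\\
A_4 & \varphi(\gamma)+3\varphi(9/58)\le0.1829 & 0.064\\
B_5 & 6\varphi(1/10)\le0.1392 & 0.048\\
A_5 & \varphi(1/10)+4\varphi(9/122)\le0.0852 & 0.031
\end{array}
\]
For $k\ge6$, we have $t_{k-1}\le3.1\cdot2^{-k}$, so $\varphi(t_{k-1})\le3.1\cdot2^{-k}/(k-0.64)$. Also $\theta(B_k)\le\frac34t_{k-1}$. Therefore
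\[ \cost(A_k)\le\tfrac{3k+1}4\varphi(t_{k-1})\le2.8\E[A_k],\qquad\cost(B_k)\le(k+1)\varphi(t_{k-1})\le2.8\E[B_k], \]
and the claim follows from $\E[u]\le v(u)$.
\end{proof}

\begin{claim}\label{clm:last}
If $a_1\le1/2$ and $\alpha\ge0$, then some admissible monotone function has bias at most $1/4$.
\end{claim}

\begin{proof}
Assume that there is none. The following monotone functions have bias at most $1/4$, so they are not admissible.
\[
\begin{array}{l|l|l}
\text{function} & \text{influences} & \text{consequence}\\ \hline
x_1x_2x_3\vee x_4x_5x_6\vee x_7x_8x_9 & \text{all }\gamma & a_9\le\gamma\\[2pt]
x_1x_2\vee x_3x_4 & \text{all }\frac38 & a_4\le\frac38\\[2pt]
x_1x_2\vee x_3x_4x_5 & \frac7{16},\frac7{16},\frac3{16},\frac3{16},\frac3{16} & a_2\le\frac7{16}\text{ or }a_5\le\frac3{16}\\[2pt]
x_1x_2(x_3\vee x_4\vee x_5)\vee x_3x_4x_5 & \frac38,\frac38,\frac14,\frac14,\frac14 & a_2\le\frac38\text{ or }a_5\le\frac14
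\end{array}
\]

Say that a tribe $u$ \emph{fits} if $\E[u]\le3/16$ and $\frac34\Inf_j[u]/(1-\E[u])<a_j$ for each of its variables. The tribes given by Claim~\ref{clm:pack} with $\lambda=1$ fit. So does $A_3$ on entries greater than $3/14$, and so does $B_3$ on $x_1,\ldots,x_4$ when $a_2>9/26$ and $a_4>3/26$. Any family of disjoint fitting tribes has total value less than $\ln(4/3)$. Otherwise, a minimal subfamily reaching this value would have $\frac34\cdot\frac{13}{16}\le e^{-V}\le\frac34$, and its disjunction would be admissible by~\eqref{eq:or}.

Suppose that the first $p\le8$ variables are partitioned into fitting tribes of total value $V_0$. Put $\delta(t)\eqdef\max\{0,\varphi(t)-\varphi(\gamma)\}$, and apply Claim~\ref{clm:pack} with $\lambda=1$ to $(\min\{a_j,\gamma\})_{j>p}$. Since $a_9\le\gamma$, we get
\[ T(a)<0.21+2.9\ln\tfrac43+D,\qquad D\eqdef\sum_{j\le p}\varphi(a_j)-2.9V_0+\sum_{p<j\le8}\delta(a_j). \]
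As $0.21+2.9\ln(4/3)<1.045$, the bound $D\le0.34$ would contradict $\alpha\ge0$. To estimate $D$, we use $\varphi(\gamma)>0.0565$, $2.9v(A_3)>0.387$ and $2.9v(B_3)>0.602$.

\emph{Case 1: $a_2\le9/26$.} We use zero, one or two tribes $A_3$:
\[
\begin{array}{l|c|l}
\text{condition} & p & \text{upper bound on }D\\ \hline
a_3\le3/14 & 0 & .1935+.0803+6(.01)=.3338\\
a_6\le3/14<a_3 & 3 & .25+2(.1368)-.387+2(.0803)+3(.01)=.3272\\
3/14<a_6 & 6 & .25+5(.1368)-2(.387)+2(.0803)=.3206
\end{array}
\]

\emph{Case 2: $a_2>9/26$ and $a_4>3/26$.} We use one tribe $B_3$, so $p=4$. Since $v(B_3)+v(A_3)>\ln(4/3)$, we have $a_7\le3/14$. The consequences listed at the start of the proof now give:
\[
\begin{array}{l|l|l}
\text{condition} & \text{bound on }a_5 & \text{upper bound on }D\\ \hline
7/16<a_2 & 3/16 & .75+.1553-.602=.3033\\
3/8<a_2\le7/16 & 1/4 & .25+2(.1996)+.1553-.602+2(.0269)+.02=.2763\\
a_2\le3/8 & 3/8 & .25+3(.1553)-.602+2(.0988)+.02=.3315
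\end{array}
\]

\emph{Case 3: $a_2>9/26$ and $a_4\le3/26$.} Here we argue directly. Let $\lambda=2a_2\in(9/13,1]$, so that $a_4<1/8<\lambda\gamma$. Apply Claim~\ref{clm:pack} to $(\min\{a_3,1/8\},a_4,a_5,\ldots)$.

If the resulting tribes have $e^{-V}<\lambda$, pass to a minimal subfamily with this property, add the tribe $x_1x_2$, and let $f$ be the disjunction. Then $\frac34\cdot\frac{29}{32}\lambda\le\Pr[f=0]<\frac34\lambda$, so the bias is at most $1/4$. By~\eqref{eq:or}, $x_1$ and $x_2$ have influence less than $\lambda/2=a_2$, and the variables of any other tribe $u$ have influence at most $\lambda\theta(u)$. So $f$ is admissible, contrary to our assumption.

Hence $V\le\ln(1/\lambda)$. Truncating $a_3$ lost at most $\varphi(a_2)-\varphi(1/8)$, so
\[ T(a)\le\tfrac14+2\varphi(\lambda/2)-\tfrac1{32}+\lambda\bigl(0.21+2.9\ln(1/\lambda)\bigr). \]
On $[9/13,1]$ we have $\varphi'(\lambda/2)<1$ and $\ln(1/\lambda)<0.37$, so the right side is decreasing in $\lambda$. At $\lambda=9/13$ it is less than $1.377$, which contradicts $\alpha\ge0$.
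\end{proof}

Claims~\ref{clm:large}, \ref{clm:small}, \ref{clm:half} and~\ref{clm:last} together give part (i).
\end{proof}

Finally, the exactly balanced functions of Theorem~\ref{thm:main} can serve as binary digits.

\begin{cor}\label{cor:digits}
Let $r\ge1$ be an integer. If $\alpha\ge r+2$, then every multiple $\mu$ of $2^{-r}$ in $[0,1]$ is the expectation of an admissible monotone function.
\end{cor}

\begin{proof}
We construct balanced monotone functions $g_1,\ldots,g_r$ on disjoint sets of variables, with $\Inf_j[g_i]<2^{i-1}a_j$. At stage $i$, if an unused variable has $2^{i-1}a_j>1$, let $g_i=x_j$. Otherwise, collect unused variables until $\sum\varphi(2^{i-1}a_j)$ reaches $1+2\ln2$, and apply Theorem~\ref{thm:main}. Stage $i$ uses up at most $\max\{1,2^{1-i}(2+2\ln2)\}$ of $T(a)$. These amounts add up to at most $r+1+3\ln2<T(a)$, so the variables do not run out.

Let $f$ be the indicator of $\sum_i2^{-i}g_i\ge1-\mu$. It is monotone, and $\E[f]=\mu$. The digit $g_i$ can affect $f$ for at most one value of $(g_1,\ldots,g_{i-1})$. So each variable $j$ of $g_i$ has $\Inf_j[f]\le2^{1-i}\Inf_j[g_i]<a_j$.
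\end{proof}

If $0<\mu\le1-2^{5-\alpha}$, then $[\mu,\frac34\mu+\frac14]$ contains a multiple of $2^{-r}$ for $r=\lfloor\alpha\rfloor-2$. Thus the conclusion of~\cite{KLS15} holds in this range. It does not hold in the whole range $0<\mu\le1-2^{-\alpha}$. Indeed, let $n\ge2$ and $a_1=\cdots=a_n=1$. Then $\mu=1-2.9\cdot2^{-n}$ lies in that range, but $[\mu,\frac34\mu+\frac14]$ contains no multiple of $2^{-n}$.

\section{Acknowledgments}

This note builds on the construction in~\cite{KLS15}, whose authors credit Gil Kalai with the question of a converse.

\end{document}
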